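\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\algo}{\texttt{SI-CDB}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\elud}{\mathrm{elud}}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Conf}{Conf}
\DeclareMathOperator{\Regret}{Regret}

\title{A Short Proof of Saturation-Insensitive Regret for\\
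Dueling Bandits with General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit contextual dueling bandits with a general reward class and
Bradley--Terry--Luce feedback. \citet{zhang2026} bounded the regret of their
algorithm \algo{} by a $\sqrt T$ term governed by the local slope of the sigmoid,
plus an additive term governed by its worst-case slope. We give a short,
self-contained proof of this theorem. The main step is to \emph{shrink a candidate
model toward the truth}. Used once, it replaces a uniform Bernstein inequality and
its variance condition by the fact that a likelihood ratio has mean one. Used
again, it bounds an expected excess loss from below in terms of the regret of the
round, so that a single pigeonhole count gives both terms of the theorem. The only
result we quote is Ville's maximal inequality. The argument also removes a factor
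$\sqrt{\log(1+BT)}$ from the leading term, where $B$ is the reward scale.
\end{abstract}

\section{Introduction}

In a dueling bandit \citep{yue2012,saha2021,bengs2022}, a learner repeatedly
proposes a pair of actions and is told only the winner. Under the
Bradley--Terry--Luce (BTL) model, the winner is drawn according to
\begin{align*}
\PP(a\succ b\mid x)=\sigma\big(r^*(x,a)-r^*(x,b)\big),
\qquad \sigma(v)=\frac1{1+e^{-v}},
\end{align*}
where $x$ is a context and the hidden reward $r^*$ takes values in $[-B,B]$. The
sigmoid is almost flat at large arguments, so a lopsided duel says little about the
size of the reward gap. An analysis that allows for this \emph{saturation} in every
round multiplies $\sqrt T$ by a power of $1/\sigma'(2B)=e^{\Theta(B)}$.

\citet{zhang2026} showed, for general reward classes, that their algorithm \algo{}
pays this factor only in an additive term. To our knowledge, theirs is the only
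existing proof of that theorem. It rests on three results of
\citet{bakhtiari2026}: a time-uniform Bernstein inequality, a variance bound for
the log loss, and a two-part eluder lemma that counts large losses and sums small
ones. It follows two sequences of estimators and sorts the rounds by their
estimation errors. On the small-error rounds it bounds the excess loss from both
sides, passes to a subsequence to sum the losses, and returns to regret by the
Cauchy--Schwarz inequality. This leads us to ask:
\begin{center}
\emph{Can the saturation-insensitive regret bound be derived directly\\
from the convexity of the logistic loss?}
\end{center}
We show that it can. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item[1.] We justify the confidence sets by one pointwise inequality, which
compares a model with a copy of it shrunk toward $r^*$. The Bernstein inequality,
the variance bound and the bound on the range of the loss are no longer needed.
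\item[2.] We show that the regret of a round forces an expected excess loss on one
model in the confidence set. The cumulative regret is then controlled by a single
counting function. The second estimator sequence, the upper bound on the excess
loss, the subsequence argument, the eluder summation lemma and the Cauchy--Schwarz
step are no longer needed.
\end{itemize}
We keep the algorithm, assumptions and complexity measures of \citet{zhang2026},
and obtain a slightly stronger bound (Remark~\ref{rem:strength}). The complete
proof consists of three short lemmas and one integral, and is given in
Appendices~\ref{app:notation}--\ref{app:lemmas}.

\medskip
\noindent\textbf{Notations.} We write $[T]=\{1,\dots,T\}$, $\ind[\cdot]$ for an
indicator, and $\Ber(p)$ for the Bernoulli law with mean $p$. The symbol $O(\cdot)$
hides only absolute constants.

\section{Related Work}\label{sec:related}

\noindent\textbf{Dueling bandits and saturation.} The worst-case slope was moved
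out of the leading regret term by \citet{faury2020} and \citet{abeille2021} for
logistic bandits, and by \citet{di2025} for linear dueling bandits. The work
closest to ours is \citet{zhang2026}. Besides the algorithm and the theorem, we owe
to them two observations, which we rederive in Appendix~\ref{app:round}: the regret
of a round is at most a combination of two gap-estimation errors, and it is at
least the true gap of the pair played. \citet{benyahmed2026} also treat general
reward classes, with a different algorithm and a different eluder dimension. They
too take their confidence sets from \citet{bakhtiari2026}.

\medskip
\noindent\textbf{Likelihood-ratio confidence sets.} Applying the inequality of
\citet{ville1939} to a likelihood ratio is classical; see
\citet{emmenegger2023} and \citet{lee2024} for uses in bandits. Evaluating the
ratio between a candidate and the truth also has precedents: \citet{vandegeer2000}
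averages the two densities, and \citet{clerico2025} shift the parameter of a
generalized linear model. We combine this device with the self-concordance of the
logistic loss \citep{bach2010}. For general exponential-moment bounds on excess
risk, see \citet{grunwald2020}.

\medskip
\noindent\textbf{General function approximation.} The eluder dimension is due to
\citet{russo2013}, its $\ell_1$ form to \citet{liu2022}, and its localization to
\citet{bakhtiari2026}. Our Lemma~\ref{lem:count} is the standard pigeonhole
argument of this literature (see also \citealp{foster2023}), and we prove it for
completeness. Summing errors through their tail counts, as our final integral does,
likewise goes back to \citet{russo2013}.

\section{Preliminaries}

Let $\cX$ be a set of contexts and $\cA$ a finite set of actions. For a function
$r:\cX\times\cA\to\mathbb R$ and a query $z=(x,a,b)$, put
$\Delta_r(z)=r(x,a)-r(x,b)$. In round $t\in[T]$ a context $x_t$ arrives, possibly
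depending on the past, and the learner forms a query $z_t=(x_t,a_t,b_t)$. Given the
past and $z_t$, the feedback $o_t$ has law $\Ber(\sigma(\Delta_{r^*}(z_t)))$.

\begin{assumption}\label{ass:real}
The learner knows a class $\cR$ of functions $\cX\times\cA\to[-B,B]$ that contains
$r^*$, where $B\ge1$.
\end{assumption}

With $a_t^*$ a maximizer of $r^*(x_t,\cdot)$, performance is measured by
\begin{align*}
\Regret(T)=\sum_{t=1}^TR_t,\qquad
R_t=2r^*(x_t,a_t^*)-r^*(x_t,a_t)-r^*(x_t,b_t)\in[0,4B].
\end{align*}

\section{Methodology}

Algorithm~\ref{alg} restates \algo{}. It scores models by their negative
log-likelihood
\begin{align*}
L_t(r)=\sum_{i<t}\ell\big(o_i,\sigma(\Delta_r(z_i))\big),\qquad
\ell(o,p)=-o\log p-(1-o)\log(1-p),
\end{align*}
and pairs a greedy action with an optimistic one. As in the original analysis, the
optimizers are taken to exist and to be chosen measurably.

\begin{algorithm}[H]
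\caption{\algo{} \citep{zhang2026}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} class $\cR$ and radii $\beta_1,\dots,\beta_T$.
\FOR{$t=1,\dots,T$}
\STATE Receive $x_t$. Let $r_1^t$ minimize $L_t$ over $\cR$, and let $a_t$
maximize $r_1^t(x_t,\cdot)$.
\STATE Set $\Conf_t=\{r\in\cR:L_t(r)\le L_t(r_1^t)+\beta_t\}$.
\STATE Let $(b_t,r_2^t)$ maximize $J_t(b,r)=2r(x_t,b)-r_1^t(x_t,b)-2r(x_t,a_t)$
over $\cA\times\Conf_t$.
\STATE Submit $(a_t,b_t)$ and receive $o_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}

\subsection{Covering Number and Localized Eluder Dimension}

The excess loss of a function $r$ and its mean are
\begin{align*}
\phi_r(o,z)=\ell\big(o,\sigma(\Delta_r(z))\big)
-\ell\big(o,\sigma(\Delta_{r^*}(z))\big),\qquad
\bar\phi_r(z)=\EE_{o\sim\Ber(\sigma(\Delta_{r^*}(z)))}[\phi_r(o,z)]\ge0.
\end{align*}
Let $N_T<\infty$ be the least number of supremum-norm balls of radius $1/T$ that
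cover $\{\phi_r:r\in\cR\}$.

\begin{definition}[Localized eluder dimension, \citealp{bakhtiari2026}]
\label{def:eluder}
Queries $y_1,\dots,y_k$ form an \emph{$\omega$-eluder sequence} if for each
$j\in[k]$ some $r\in\cR$ satisfies
\begin{align*}
\sum_{i<j}\bar\phi_r(y_i)\le\omega<\bar\phi_r(y_j).
\end{align*}
Let $d_{\elud}^{\epsilon,\eta}(\cR)$ be the supremum of the lengths of such
sequences over $\omega\in[\epsilon,\eta]$, or zero if $\epsilon>\eta$. We
abbreviate $d_{\elud}^{1/T,\eta}(\cR)$ to $d_{\elud}^{\eta}(\cR)$.
\end{definition}

\subsection{Regret Bound of \algo}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:real} hold, let $\delta\in(0,1)$, and set
$\beta_*=24B\log(N_T/\delta)+3$. Run Algorithm~\ref{alg} with any radii satisfying
$\beta_*\le\beta_t\le\beta_T$ for all $t\in[T]$. With probability at least
$1-\delta$,
\begin{align*}
\Regret(T)\le\inf_{u>0}\bigg[3\sqrt{\frac{2T\Gamma_u}{\sigma'(4u)}}
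+4B\bigg(\frac{8\beta_T}{u^2\sigma'(2B)}+1\bigg)
d_{\elud}^{\theta_u,\theta_u}(\cR)\bigg],
\end{align*}
where
\begin{align*}
\Gamma_u=20\beta_T\,d_{\elud}^{\tau_u}(\cR)+4,\qquad
\tau_u=\min\{2B,u^2/8\},\qquad
\theta_u=\frac{\sigma'(2B)}2u^2.
\end{align*}
\end{theorem}

\begin{remark}\label{rem:strength}
The main theorem of \citet{zhang2026} is the same inequality with an extra $8B$ on
the right and with $\Gamma_u=O(\beta_T\log(1+BT)\,d_{\elud}^{\tau_u}(\cR)+B)$. Its
radius $\beta_t=O(B\log(N_T/\delta))$ is specified in their proof as
\begin{align*}
\beta_t=5/2+60(B+1)\log\big(N_T(e+\log(1+T))/\delta\big),
\end{align*}
which exceeds $\beta_*$. Since $B\ge1$ and $\log(1+BT)\ge\log2$,
Theorem~\ref{thm:main} implies their theorem in full.
\end{remark}

\section{Proof Overview}

\noindent\textbf{Intuition.} At a fixed query, the expected excess loss is a convex
function of the error in the estimated gap, and it vanishes at zero. A large error
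is awkward because it reaches into regions where the sigmoid has a very different
slope. By convexity, we can shrink the error to a convenient size before applying
Taylor's theorem.

\medskip
\noindent\textbf{Key Technique I: Shrinking for Concentration.} Scaling an error by
$\lambda$ scales the noise in the excess loss by exactly $\lambda$. The mean falls
faster, because it is quadratic up to constants once the error is at most one. For
$\lambda=1/(24B)$, the model $\tilde r=r^*+\lambda(r-r^*)$ therefore satisfies
\begin{align*}
\phi_{\tilde r}\le\lambda\big(\phi_r-\tfrac12\bar\phi_r\big)
\end{align*}
at every $(o,z)$. As $e^{-\phi_{\tilde r}}$ is a likelihood ratio, the partial sums
of the left side are unlikely ever to be very negative. This is all the
concentration we use (Lemma~\ref{lem:conf}). The model $\tilde r$ need not belong
to $\cR$, so the class need not be convex.

\medskip
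\noindent\textbf{Key Technique II: Shrinking for Localization.} In round $t$, one
of the two selected models misjudges the played gap by at least $R_t/3$, and the
true gap is at most $R_t$ in absolute value. We shrink that error to size exactly
$R_t/3$. Both gaps then lie in $[-4R_t/3,4R_t/3]$, however large the original error
was, and we obtain a lower bound on the expected excess loss that depends on the
round only through $R_t$ (Lemma~\ref{lem:round}). It remains to count the rounds in
which this loss exceeds a given level (Lemma~\ref{lem:count}). The integral of the
count is the first term of Theorem~\ref{thm:main}, and its value at $\theta_u$
gives the second.

\section{Conclusion}

We derived the regret bound of \algo{} from convexity, a likelihood-ratio
martingale and one pigeonhole count. The derivation gives explicit constants and
saves a logarithmic factor in $\Gamma_u$.

\medskip
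\noindent\textbf{Limitations.} Like the original theorem, ours assumes exact
optimization and keeps $1/\sigma'(2B)$ in the additive term. Our concentration
argument is tailored to BTL feedback, whereas the Bernstein inequality it replaces
covers other losses. Bounding $N_T$ and the eluder dimension for particular classes
is a separate task, which we do not revisit.

\appendix

\section{Additional Notations}\label{app:notation}

Let $\psi(v)=\log(1+e^v)$, so that $\psi'=\sigma$ and
$\ell(o,\sigma(v))=\psi(v)-ov$. Define
\begin{align*}
D_v(h)=\psi(v+h)-\psi(v)-\sigma(v)h.
\end{align*}
For any function $r$ and query $z$, writing $v=\Delta_{r^*}(z)$ and
$h=\Delta_r(z)-v$, we have
\begin{align}\label{eq:phi}
\phi_r(o,z)=D_v(h)-(o-\sigma(v))h,\qquad \bar\phi_r(z)=D_v(h).
\end{align}
The function $D_v$ is convex with $D_v(0)=D_v'(0)=0$. Convexity and Taylor's
theorem give
\begin{align}
D_v(\alpha h)&\le\alpha D_v(h)&&\text{for all }\alpha\in[0,1],\label{eq:shrink}\\
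D_v(h)&=\tfrac12\sigma'(\xi)h^2&&\text{for some $\xi$ between $v$ and $v+h$}.
\label{eq:taylor}
\end{align}
Finally, $\sigma'(v)=1/(2+2\cosh v)$ is even, decreases in $|v|$, and satisfies
\begin{align}\label{eq:slope}
\sigma'(v)\le\frac1{4+v^2},\qquad |(\log\sigma')'(v)|=|1-2\sigma(v)|\le1.
\end{align}

\section{Proof of Main Results}\label{app:main}

We use three lemmas, all proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, for every $t\in[T]$ we have $r^*\in\Conf_t$
and $\sum_{i<t}\bar\phi_r(z_i)\le4\beta_T$ for all $r\in\Conf_t$.
\end{lemma}

\begin{lemma}\label{lem:round}
Let $s_t=R_t/3$. If $r^*\in\Conf_t$, then some $f_t\in\Conf_t$ satisfies
\begin{align*}
\bar\phi_{f_t}(z_t)\ge\tfrac12\,\sigma'\big(\min\{4s_t,2B\}\big)\,s_t^2.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:count}
Suppose $f_1,\dots,f_T\in\cR$ satisfy $\sum_{i<t}\bar\phi_{f_t}(z_i)\le4\beta_T$
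for all $t\in[T]$. Then for every $\epsilon>0$,
\begin{align*}
n(\epsilon):=\sum_{t=1}^T\ind\big[\bar\phi_{f_t}(z_t)>\epsilon\big]
\le\bigg(\frac{4\beta_T}\epsilon+1\bigg)d_{\elud}^{\epsilon,\epsilon}(\cR).
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:conf} and take $f_t$ from
Lemma~\ref{lem:round}, so that Lemma~\ref{lem:count} applies. Fix $u>0$ and let
$c=\sigma'(4u)/2$. If $s_t\le u$, then $\bar\phi_{f_t}(z_t)\ge cs_t^2$, so
$R_t=3s_t\le3\int_0^u\ind[\bar\phi_{f_t}(z_t)>cs^2]\,ds$. If $s_t>u$, then
$\bar\phi_{f_t}(z_t)>\theta_u$, and we use $R_t\le4B$. Summing over $t$,
\begin{align}\label{eq:master}
\Regret(T)\le3\int_0^un(cs^2)\,ds+4B\,n(\theta_u).
\end{align}
By Lemma~\ref{lem:count}, $4B\,n(\theta_u)$ is at most the second term of the
theorem.

For the integral, let $0<s\le u$ and $\epsilon=cs^2$. By \eqref{eq:slope},
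$\epsilon\le u^2/(8+32u^2)\le\min\{1,u^2/8\}$, so $\epsilon\le\tau_u$ and
$\epsilon\le\beta_T$. If $\epsilon\ge1/T$, Lemma~\ref{lem:count} gives
$n(\epsilon)\le5\beta_Td_{\elud}^{\tau_u}(\cR)/\epsilon$. Otherwise
$n(\epsilon)\le T\le1/\epsilon$. In both cases
$n(\epsilon)\le\Gamma_u/(4\epsilon)$. Since
$\int_0^\infty\min\{T,A/s^2\}\,ds=2\sqrt{AT}$ for $A>0$,
\begin{align*}
\int_0^un(cs^2)\,ds\le\int_0^\infty\min\Big\{T,\frac{\Gamma_u}{4cs^2}\Big\}\,ds
=\sqrt{\frac{T\Gamma_u}{c}}=\sqrt{\frac{2T\Gamma_u}{\sigma'(4u)}}.
\end{align*}
Substitute this into \eqref{eq:master}. The event does not depend on $u$, so we may
take the infimum.
\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:main}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:conf}}

We use the inequality of \citet{ville1939}: a nonnegative martingale $(M_t)$ that
starts at $1$ satisfies $\PP(\sup_tM_t\ge y)\le1/y$ for all $y>0$.

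\begin{proof}
Fix $r\in\cR$, and let $\lambda=1/(24B)$ and $\tilde r=r^*+\lambda(r-r^*)$. For a
query $z$, take $v,h$ as in \eqref{eq:phi} and put $g=h/(4B)\in[-1,1]$. By
\eqref{eq:slope}, $\sigma'$ varies by a factor of at most $e<3$ between $v$ and
$v+g$. Applying \eqref{eq:taylor} to $g/6$ and to $g$, and then \eqref{eq:shrink},
we get
\begin{align*}
D_v(\lambda h)=D_v(g/6)\le\frac3{36}D_v(g)\le\frac1{48B}D_v(h)
=\frac\lambda2D_v(h).
\end{align*}
The error of $\tilde r$ at $z$ is $\lambda h$, so by \eqref{eq:phi} this says
\begin{align}\label{eq:pointwise}
\phi_{\tilde r}(o,z)\le\lambda\big(\phi_r(o,z)-\tfrac12\bar\phi_r(z)\big)
\qquad\text{for all }(o,z).
\end{align}
Now $e^{-\phi_{\tilde r}(o_i,z_i)}$ is the probability of $o_i$ under $\tilde r$
divided by its probability under $r^*$, so its mean given the past and $z_i$ is
one. Thus $M_t=\exp(-\sum_{i<t}\phi_{\tilde r}(o_i,z_i))$ is a nonnegative
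martingale with $M_1=1$. By \eqref{eq:pointwise} and Ville's inequality, with
probability at least $1-\delta/N_T$,
\begin{align*}
\sum_{i<t}\big(\tfrac12\bar\phi_r(z_i)-\phi_r(o_i,z_i)\big)
\le\frac{\log M_t}\lambda\le24B\log(N_T/\delta)\qquad\text{for all }t\in[T].
\end{align*}
Take a union bound over one $\phi_r$ from each ball of the cover. Any other excess
loss is within $2/T$ of one of these, and so is its mean, which changes each
summand by at most $3/T$. Hence, with probability at least $1-\delta$,
\begin{align*}
0\le\tfrac12\sum_{i<t}\bar\phi_r(z_i)\le L_t(r)-L_t(r^*)+\beta_*
\qquad\text{for all }r\in\cR,\ t\in[T].
\end{align*}
Taking $r=r_1^t$ shows that $r^*\in\Conf_t$. For $r\in\Conf_t$, the right side is
at most $\beta_t+\beta_*\le2\beta_T$, because $L_t(r^*)\ge L_t(r_1^t)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

\begin{proof}
We may assume $s_t>0$. Let $v=\Delta_{r^*}(z_t)$ and $h_j=\Delta_{r_j^t}(z_t)-v$
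for $j=1,2$. We begin with the two observations of \citet{zhang2026}. First, $R_t$
is the sum of the suboptimalities of $a_t$ and $b_t$, and $v$ is their difference,
so $|v|\le R_t=3s_t$. Second, $(a_t^*,r^*)$ is feasible for $J_t$ and $a_t$ is
greedy for $r_1^t$, so
\begin{align*}
3s_t=J_t(a_t^*,r^*)+r_1^t(x_t,a_t^*)+v
\le J_t(b_t,r_2^t)+r_1^t(x_t,a_t)+v=h_1-2h_2.
\end{align*}
Choose $j$ with $|h_j|\ge s_t$ and set $f_t=r_j^t\in\Conf_t$. Shrink $h_j$ to
$g=s_th_j/|h_j|$. By \eqref{eq:phi}--\eqref{eq:taylor},
\begin{align*}
\bar\phi_{f_t}(z_t)=D_v(h_j)\ge D_v(g)=\tfrac12\sigma'(\xi)s_t^2
\end{align*}
for some $\xi$ between $v$ and $v+g$. Then $|\xi|\le|v|+s_t\le4s_t$. Also
$|\xi|\le2B$, since $\xi$ lies between the reward gaps $v$ and $v+h_j$. The claim
follows because $\sigma'(\xi)$ decreases in $|\xi|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}

\begin{proof}
Start with $m=\lfloor4\beta_T/\epsilon\rfloor+1$ empty lists. Go through the rounds
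with $\bar\phi_{f_t}(z_t)>\epsilon$ in increasing order, and append $z_t$ to a list
over whose current entries $\bar\phi_{f_t}$ sums to at most $\epsilon$. Such a list
exists, since otherwise $\sum_{i<t}\bar\phi_{f_t}(z_i)>m\epsilon>4\beta_T$. By
construction each list is an $\epsilon$-eluder sequence, so
$n(\epsilon)\le m\,d_{\elud}^{\epsilon,\epsilon}(\cR)$.
\end{proof}

\end{document}
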